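# On lower bounds for all local simplex pivot rules and the advantage of exterior points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exterior point simplex type algorithms are believed to save iterations because they are not confined to the edges of the feasible region. We measure the cost of this confinement. A pivot rule is called local if it sees only the constraints that are tight within a given look-ahead distance of the vertices it has visited. It may use their coefficients, unlimited memory and unlimited computation. For all large $n$ and all $m\ge 3n$, we prove that every deterministic local rule with look-ahead at most $n/8$ needs $mn/300$ pivots on some linear program with $n$ variables and $m$ inequalities. Every randomized local rule with look-ahead at most $n^{2/3}/30$ needs $\Omega(mn^{1/3})$ expected pivots in the worst case, even if it knows the constraint matrix. With look-ahead at most $\sqrt n$, it needs $\Omega(m\sqrt{\log n})$ on the duals of minimum cost flow problems with one side constraint. In all these instances, a monotone path of at most $m-n$ edges leads to the optimum. In contrast, an elementary exterior point algorithm, which learns constraints only through ratio tests and has the same free computation, solves every instance with at most $m+1$ ratio tests and basis exchanges in total.

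**Keywords.** Linear programming, network flows, dual simplex algorithm, exterior point algorithm, pivot rules, lower bounds.

**Mathematics Subject Classification.** 90C05, 90C49, 90C35, 68Q17, 52B05.

## 1. Introduction

The dual simplex algorithm solves a linear program, for example a minimum cost network flow problem (MCNFP), by walking along the edges of the dual feasible region. A pivot rule selects an edge, and a ratio test finds the constraint at which that edge ends. Exterior point simplex type algorithms [15, 16] use the same operations but are not tied to the edges. They keep a basic solution that may be infeasible, together with a feasible point that need not be basic.

Geranis, Paparrizos and Sifaleras [10] studied one such method, the dual network exterior point simplex algorithm (DNEPSA). In their experiments it needed fewer iterations than the dual network simplex algorithm, and they attributed this to its freedom to pass through infeasible solutions. A comparison with one pivot rule leaves open whether a better rule would do equally well. The underlying question is whether following edges has an unavoidable cost, even when a short edge path exists.

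Superpolynomial lower bounds are known for many individual rules [5, 9, 13], for families of shadow and steepest edge rules [2], and for rules with limited memory that use only rankings of the improving edges [6]. Bounds for all rules are known for the active-set method with a nonlinear objective [1]. They are also known for abstract orientations of the cube [19, 23], which need not come from linear programs [21]. Finding a shortest pivot sequence is NP-hard [3], but this does not exclude a rule that comes within a constant factor of it. The published lower bounds on the diameter that we know of are linear in the number of facets [18], and they do not concern instances that have short paths.

This paper considers all rules that learn a constraint only by coming near it, with no restriction on memory, arithmetic or computing time. Let $n$ be the dimension, assumed large, and let $m\ge3n$ be the number of constraints. We prove the following worst-case bounds.

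(i) Every deterministic local rule with look-ahead at most $n/8$ needs $mn/300$ pivots.

(ii) Every randomized local rule with look-ahead at most $n^{2/3}/30$ needs $\Omega(mn^{1/3})$ expected pivots, even if it knows the constraint matrix.

(iii) With look-ahead at most $\sqrt n$, every such rule needs $\Omega(m\sqrt{\log n})$ expected pivots on the MCNFP with one side constraint.

(iv) An exterior point algorithm with free computation needs at most $m+1$ ratio tests and exchanges.

The polytopes in (i)–(iii) have linear diameter and a monotone path of at most $m-n$ edges from the start to the optimum. For $m=3n$, statement (i) therefore gives a quadratic lower bound on instances that have a linear pivot sequence. We know of no published superlinear bound for this class of rules. Statement (iv) is elementary and serves as the point of comparison. We prove no bound for DNEPSA itself, and no lower bound for networks without a side constraint.

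The proofs borrow several ideas. Revealing constraints one at a time is the resisting oracle method of Nemirovski and Yudin [14]. Tilting constraints into an extra dimension at widely separated scales, so that the diameter becomes linear, is the principle of the rock extensions of Kaibel and Kukharenko [11]. We show that such a lifting also hides constraints from a local rule, and forces it to play a discrete form of nested convex body chasing [4, 8]. Cuts with random signs are the usual lower bound device in that game. The algorithm in (iv) is a form of the supporting hyperplane method [20] and of projective cutting planes [17].

Section 2 defines local rules, and Section 3 describes the exterior point algorithm. The instances are constructed in Section 4. Statements (i) and (ii) are proved in Section 5, and (iii) in Section 6. Section 7 shows how far such lower bounds can go, and Section 8 lists open questions.

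## 2. Problem statement and notation

Let $A$ be an $n\times m$ matrix of rank $n$ with columns $a_1,\dots,a_m$. We consider the problem

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{2.1}$$

and its dual

$$\text{maximize } b^Tw \quad\text{subject to}\quad a_j^Tw\le c_j,\quad j=1,\dots,m. \tag{2.2}$$

The uncapacitated MCNFP is the case in which $A$ is a node-arc incidence matrix with one row removed. We denote the feasible region of (2.2) by $P$. An *instance* consists of $A,b,c$ and a starting dual feasible basis. Since (2.2) is a general linear program in inequality form, the results of Section 5 can also be read as statements about the primal simplex algorithm.

A constraint is *tight* at a point if it holds there with equality. A polytope in $\mathbb R^n$ is *nondegenerate* if exactly $n$ constraints are tight at each vertex. These constraints form the *basis* of the vertex. Every vertex then has $n$ neighbours, and two vertices are adjacent exactly when their bases differ in one index. Hence vertices $u,u'$ with bases $B,B'$ satisfy

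$$\operatorname{dist}(u,u')\ge|B\setminus B'|, \tag{2.3}$$

where distance is measured in the graph of the polytope.

For $y\in P$ and a direction $d$, the *ratio test* computes

$$\alpha=\min\left\{\frac{c_j-a_j^Ty}{a_j^Td}:\ a_j^Td>0\right\}, \tag{2.4}$$

with $\min\emptyset=\infty$. If $\alpha$ is finite, it also returns a minimizing index $j$ and the pair $(a_j,c_j)$. An *exchange* replaces one column of a basis by another. A dual simplex pivot is a ratio test along an edge followed by an exchange.

**Local rules.** Let $P$ be a nondegenerate polytope and let $\rho\ge1$ be an integer, called the *look-ahead*. The *view* from a vertex $u$ consists of its basis, the bases of all vertices at distance at most $\rho$ from $u$, and the pairs $(a_j,c_j)$ for all indices in these bases.

A *deterministic $\rho$-local rule* is any function that selects a neighbour of the current vertex, given $n,m,b$ and the sequence of views met so far. It need not improve the objective. The run ends when an optimal vertex is reached. A *randomized* rule is a probability distribution over deterministic ones. A rule *knows the matrix* if it is also given $A$.

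In their usual dual forms, the largest infeasibility, least index, steepest edge and greatest improvement rules are 1-local. So are the history-based rules of Zadeh and Cunningham, the random edge and random facet rules, and the shadow vertex rule with an auxiliary objective built from the starting basis. A rule that inspects all reduced costs in order to choose the edge is not local.

**Short instances.** We call an instance *short* if it has the following properties.

- Its data are integers with $O(m^2\log n)$ bits.
- $P$ is a nondegenerate polytope of diameter at most $2(m-n)$.
- A path of at most $m-n$ edges, along which the objective strictly increases, joins the starting vertex to an optimal vertex.

## 3. Algorithm description

The following algorithm initially knows only $b$ and the starting basis with its columns and costs. It obtains all other information from ratio tests. Like DNEPSA, it works with a dual feasible point and with basic solutions that may lie outside $P$.

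**Step 0 (Initializations).** Let $B$ be the starting basis and $y$ its vertex. Put $H=B$. The set $H$ records the constraints seen so far, and $P_H$ denotes the polyhedron that they define.

**Step 1 (Choice of direction).** Maximize $b^Tw$ over $P_H$. If there is an optimal basis $B^*\subseteq H$ with solution $w^*$, put $d=w^*-y$ and $\bar\alpha=1$. Otherwise take $d$ with $b^Td>0$ and $a_j^Td\le0$ for all $j\in H$, and put $\bar\alpha=\infty$.

**Step 2 (Ratio test).** Apply (2.4). If $\alpha<\bar\alpha$, replace $y$ by $y+\alpha d$, add the returned index to $H$, and go to Step 1.

**Step 3 (Termination).** If $\bar\alpha=\infty$, report that (2.1) is infeasible. Otherwise turn $B$ into $B^*$ by exchanges and report that $B^*$ is optimal.

Step 1 solves an auxiliary problem on known data, so the next theorem counts operations and does not bound the running time. A local rule is allowed the same computations before each pivot.

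**Theorem 3.1.** *The algorithm solves every instance with at most $m-n+1$ ratio tests and at most $n$ exchanges. The point $y$ remains dual feasible, and $b^Ty$ never decreases.*

*Proof.* The polyhedron $P_H$ contains $P$, and it is pointed because $H\supseteq B$. Hence one of the two cases of Step 1 occurs. In both cases $b^Td\ge0$, and every constraint of $H$ that enters (2.4) has ratio at least $\bar\alpha$. So if $\alpha<\bar\alpha$, the returned index is new. This happens at most $m-n$ times, and $y+\alpha d\in P$ each time.

If $\alpha\ge\bar\alpha=1$, then $w^*\in P$ and $B^*$ is optimal. Any basis can be turned into any other by at most $n$ exchanges. If $\alpha=\bar\alpha=\infty$, then (2.2) is unbounded and (2.1) is infeasible. □

## 4. Construction of the instances

Fix $n\ge60$ and $m\ge3n$, and put $p=n-1$. Write $w=(v,t)$ with $v\in\mathbb R^p$. The objective is to maximize $t$. Set

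$$U=2^{m+2}(20p)^m,\qquad M=4n\cdot n!\cdot U.$$

Every instance contains the $2n$ *base constraints*

$$0\le v_i\le U\quad(1\le i\le p),\qquad t\ge\sum_{i=1}^p v_i-nU,\qquad t\le1. \tag{4.1}$$

They define a combinatorial cube. The starting vertex is $u_0=(0,-nU)$.

A *cut* is a function $g(v)=h^Tv+\gamma$, where $h\in\{-1,0,1\}^p$ and $\gamma$ is an integer with $|\gamma|\le2nU$. For a list $G=(g_1,\dots,g_j)$ of cuts, define

$$\begin{aligned}
Z(G)&=\{v\in[0,U]^p:\ g_i(v)\ge0\text{ for }1\le i\le j\},\\
P(G)&=\{(v,t)\text{ satisfying (4.1)}:\ M^it\le g_i(v)\text{ for }1\le i\le j\}.
\end{aligned}$$

Thus $Z(G)$ is the section of $P(G)$ at $t=0$. The list is *admissible* if $j\le m-2n$, if $Z(G)\ne\emptyset$, and if no $g_i$ vanishes at a vertex of $Z(g_1,\dots,g_{i-1})$.

Each constraint is stored in one of the $m$ positions of (2.2), and keeps that position when the list is extended. Unused positions hold *dummy* constraints

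$$M^it-h^Tv\le M^{m+1},\qquad 0\le i\le m,\quad h\in\{-1,0,1\}^p.$$

These are strict at every point satisfying (4.1), so they never occur in a view.

The idea is that each new constraint lies much closer to the hyperplane $t=0$ than the previous one. A local rule cannot see it before coming near the current section $Z(G)$. When the rule arrives, the new cut has already removed the nearby part of that section.

We use a standard fact. Suppose that a halfspace meets a nondegenerate polytope and that its boundary contains no vertex. Then the intersection is nondegenerate. Its vertices are the retained old vertices, together with one point inside each edge that joins a retained vertex to a discarded one.

Call a vertex of $P(G)$ *low* if $t<0$ and *high* if $t>0$. The first theorem describes the structure of $P(G)$.

**Theorem 4.1.** *Let $G$ be admissible.*

(a) *$P(G)$ is a nondegenerate polytope. Every vertex is low or high, and the optimal vertices are high.*

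(b) *The basis of every vertex contains $p$ constraints that are tight at a common point $(v,0)$. If $G$ is nonempty and the vertex is high, one can take $v\in Z(G)$, and the remaining member of the basis is the last cut.*

(c) *If $G'$ is an admissible extension of $G$, every low vertex of $P(G)$ is a vertex of $P(G')$ with the same basis.*

(d) *The instance defined by $G$ is short.*

*Proof.* By the fact above, $Z(G)$ is a nondegenerate polytope in $\mathbb R^p$. The last two constraints of (4.1) are strict when $t=0$. Hence at most $p$ constraints are tight at any point of $P(G)$ with $t=0$, and no such point is a vertex. Since $Z(G)\ne\emptyset$, the maximum of $t$ is nonnegative, and therefore positive.

We prove the rest by induction on the length $j$ of $G$. We add the claim that every vertex is reached from $u_0$ by a path of at most $n+j$ edges along which $t$ strictly increases.

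For $j=0$, a low and a high vertex lie over each corner of $[0,U]^p$. Nondegeneracy and (b) are immediate. The required path raises coordinates of $v$ one at a time on the bottom facet, and then takes a vertical edge if necessary.

Now let $G'=(G,g)$ be admissible, and let $(v,t)$ be a vertex of $P(G)$. In its basis, the coefficients of $v$ belong to $\{-1,0,1\}$ and those of $t$ have absolute value at most $M^j$. The determinant therefore has absolute value at most $n!M^j$. The data are integers and $t\ne0$, so Cramer's rule gives

$$M^{j+1}|t|\ \ge\ \frac{M}{n!}\ =\ 4nU\ >\ |g(v)|.$$

Consequently the new constraint is strictly satisfied by every low vertex and strictly violated by every high vertex. The polytope $P(G')$ is therefore nondegenerate. Its vertices are the low vertices of $P(G)$ and one new vertex inside each edge from a low to a high vertex. Repeating this step gives (c).

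Let $u'$ be a new vertex, on an edge with low endpoint $u$. Its basis consists of the new cut and the $p$ constraints defining that edge. The edge crosses $t=0$ at a point $(v,0)$, where these $p$ constraints are tight. If $u'$ is high, this point lies between $u$ and $u'$, so $v\in Z(G')$. Every high vertex of $P(G')$ is new, and (b) follows.

An increasing path to a low vertex uses only low vertices, so it survives in $P(G')$. Appending the edge from $u$ to $u'$ proves the claim about paths. Since $n+j\le m-n$ for every admissible list, the path and diameter conditions in (d) hold. No entry exceeds $M^{m+1}$ in absolute value, and this number has $O(m^2\log n)$ bits. □

Fix a deterministic $\rho$-local rule. A vertex is *deep* if all vertices within distance $\rho$ of it are low. Let $\tau(G)$ be the number of pivots that the rule makes on $P(G)$ before it first occupies a vertex that is not deep. By Theorem 4.1(a), the rule needs at least $\tau(G)$ pivots to solve the instance.

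For a basis $B$, let $s(B,v)$ be the number of its constraints that are not tight at $(v,0)$. The next theorem compares the runs on two instances.

**Theorem 4.2.** *Let $G'$ be an admissible proper extension of $G$. Then $\tau(G')\ge\tau(G)$. If $\tau(G)$ is finite and $B$ is the basis reached on $P(G)$ after $\tau(G)$ pivots, then*

$$\tau(G')-\tau(G)\ \ge\ \min_{v\in Z(G')}s(B,v)-\rho. \tag{4.2}$$

*Proof.* Suppose that a vertex of $P(G)$ and its $n$ neighbours are low. By Theorem 4.1(c), they keep their bases in $P(G')$. They are therefore still adjacent, and the vertex has no other neighbour. It follows that a deep vertex of $P(G)$ is deep in $P(G')$ and has the same view in both polytopes. The first $\tau(G)$ pivots of the two runs thus coincide, and $\tau(G')\ge\tau(G)$.

For (4.2), we may assume that both times are finite. The vertex $u$ with basis $B$ is low, since it is either $u_0$ or a neighbour of a deep vertex. By the definition of $\tau(G')$, some high vertex $u'$ of $P(G')$ satisfies

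$$\operatorname{dist}(u,u')\le\tau(G')-\tau(G)+\rho.$$

By Theorem 4.1(b), the basis $B'$ of $u'$ consists of the last cut of $G'$ and of constraints tight at a point $(v,0)$ with $v\in Z(G')$. The last cut is not in $B$. Hence $|B\setminus B'|\ge s(B,v)$, and (2.3) completes the proof. □

If some $\tau(G)$ is infinite, the rule fails to terminate on $P(G)$ and on all its extensions. The lower bounds below then hold trivially, so we assume from now on that these times are finite.

The lists that we use are built in *phases*. At the beginning of a phase, the following conditions hold.

- $Z(G)$ is a box $Q=q+[0,\lambda]^p$, where $q$ is an integer vector and $\lambda\ge2^{m+2}$ is an integer.
- The facets of $Q$ are given by $2p$ of the constraints, called its *sides*.
- Every other constraint, called *old*, is strict on $Q\times\{0\}$.

The first phase begins with the empty list and $Q=[0,U]^p$. Within a phase we use the coordinates $z=(v-q)/\lambda\in[0,1]^p$.

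**Step 1 (Rounds).** A round is specified by a *target inequality* $h^Tz\ge\theta$, with $h\in\{-1,0,1\}^p$ and $|\theta|\le p$. We append the cut

$$g(v)=h^T(v-q)-\lambda\theta',\qquad \theta\le\theta'\le\theta+1,$$

where $\lambda\theta'$ is an integer chosen so that $g$ vanishes at no vertex of the current section. This is possible because there are at least $\lambda$ candidates and fewer than $2^m$ vertices. The constant term has absolute value at most $2nU$.

We require each phase to have a *safe point*. This is a point $z^*\in[\frac1{10},\frac9{10}]^p$ such that

$$h^Tz^*\ge\theta+2\quad\text{for every round of the phase.} \tag{4.3}$$

In particular, the section remains nonempty.

**Step 2 (New box).** If another phase follows, put $v^*=q+\lambda z^*$ and $\lambda'=\lambda/(20p)$. For $i=1,\dots,p$, choose an integer $q_i'\in[v_i^*,v_i^*+\lambda']$ and append the cuts $v_i-q_i'$ and $q_i'+\lambda'-v_i$. Choose $q_i'$ so that neither $q_i'$ nor $q_i'+\lambda'$ is the $i$th coordinate of a vertex of the current section. This excludes fewer than $2^{m+1}$ values. There are fewer than $m$ phases, so $\lambda'$ is an integer of size at least $2^{m+2}$, and a choice exists.

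Every point of $v^*+[0,2\lambda']^p$ differs from $z^*$ by at most $1/(10p)$ in each $z$-coordinate. It therefore lies in the interior of $Q$ and, by (4.3), strictly satisfies the cuts of all rounds of the phase. Thus the list remains admissible, and the box $q'+[0,\lambda']^p$ meets the conditions for the next phase.

The rounds of a phase will occupy at most $n$ positions. Together with the sides, or with the base constraints in the first phase, this makes at most $3n$ positions. We can therefore carry out

$$\left\lfloor\frac m{3n}\right\rfloor\ge\frac m{6n} \tag{4.4}$$

phases.

The last theorem of this section says that, early in a phase, the rule behaves as if it stood at a corner of the box.

**Theorem 4.3.** *Let $G$ be the list after $k\ge0$ rounds of a phase. There is a corner $\xi\in\{0,1\}^p$, determined by $G$ and the rule, with the following property. If the next round has target $h^Tz\ge\theta$ and produces an admissible list $G'$, then*

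$$\tau(G')-\tau(G)\ \ge\ \theta-h^T\xi-k-\rho. \tag{4.5}$$

*Proof.* Let $B$ be as in Theorem 4.2, and let $B^-\subset B$ consist of the $p$ constraints given by Theorem 4.1(b). They are tight at a common point with $t=0$, so they do not include two opposite sides of $Q$.

Let $J$ be the set of coordinates for which $B^-$ contains a side. For $i\in J$, let $\xi_i$ be the value of $z_i$ on that side. For $i\notin J$, put $\xi_i=0$. Suppose that $B^-$ contains $k'\le k$ cuts from the rounds of this phase and $r$ old constraints. Then $|J|+k'+r=p$.

Take $v\in Z(G')\subseteq Q$, with coordinates $z$. No old constraint is tight at $(v,0)$. The side belonging to $i\in J$ is not tight if $z_i\ne\xi_i$. Since $|z_i-\xi_i|\le1$ for all $i$,

$$s(B,v)\ \ge\ r+\sum_{i\in J}|z_i-\xi_i|\ \ge\ r+\|z-\xi\|_1-(p-|J|)\ =\ \|z-\xi\|_1-k'.$$

Moreover, $\|z-\xi\|_1\ge h^T(z-\xi)\ge\theta-h^T\xi$. Now apply (4.2). □

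We call $\tau(G')-\tau(G)$ the *gain* of the round. By Theorem 4.2, gains are nonnegative, and the number of pivots on the final instance is at least their sum.

## 5. Mathematical proof of the lower bounds

For a deterministic rule, the corner $\xi$ is known before the next cut is chosen. We can then remove almost half of the box around that corner in every round, while always keeping the centre.

**Theorem 5.1.** *Let $n\ge60$, $m\ge3n$ and $1\le\rho\le n/8$. For every deterministic $\rho$-local rule, there is a short instance on which it makes at least $mn/300$ pivots.*

*Proof.* Give each phase $\lfloor n/4\rfloor\ge n/5$ rounds. In each round, take the corner $\xi$ of Theorem 4.3 and choose

$$h=\mathbf 1-2\xi,\qquad \theta=h^T\xi+\frac p2-2,$$

where $\mathbf 1$ is the all-ones vector. We have $|\theta|\le p/2+2\le p$. The centre $z^*=\frac12\mathbf 1$ satisfies $h^T(z^*-\xi)=p/2$ for every corner $\xi$, so it is a safe point.

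Since $k\le n/4-1$, inequality (4.5) shows that every round gains at least

$$\frac{n-1}2-2-\left(\frac n4-1\right)-\frac n8=\frac n8-\frac32\ \ge\ \frac n{10}.$$

A phase therefore gains at least $n^2/50$. By (4.4), the total is at least $mn/300$. The final instance is short by Theorem 4.1(d). □

For a randomized rule, the cuts cannot depend on the corner that the rule reaches. We fix their directions in advance and choose their signs at random. The directions come from a weak form of the classical embedding of Euclidean space into $\ell_1$ [7], whose proof we include.

**Theorem 5.2.** *Let $p$ be sufficiently large and $K=\lfloor p^{2/3}/100\rfloor$. There are vectors $h_1,\dots,h_K\in\{-1,1\}^p$ such that*

$$\Big\|\sum_{k=1}^K\beta_kh_k\Big\|_1\ge\frac p{40}\|\beta\|_2\qquad\text{for all }\beta\in\mathbb R^K. \tag{5.1}$$

*Proof.* Choose all entries independently and uniformly, and fix a unit vector $\beta$. Each coordinate $X$ of $\sum_k\beta_kh_k$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives $\Pr(|X|>1/2)\ge3/16$. By Hoeffding's inequality, at least $p/10$ coordinates have this property, except with probability at most $e^{-p/100}$. The $\ell_1$ norm is then at least $p/20$.

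The unit sphere has a net of mesh $1/(40\sqrt K)$ with at most $(1+80\sqrt K)^K=e^{o(p)}$ points. Hence some choice of the vectors gives the bound $p/20$ on the whole net. For all $\beta$ we also have $\|\sum_k\beta_kh_k\|_1\le p\sqrt K\|\beta\|_2$. Passing from the net to the sphere therefore loses at most $p/40$. □

In the next theorem only the cost vector is hidden from the rule.

**Theorem 5.3.** *There is an absolute constant $\kappa>0$ with the following property. For all sufficiently large $n$ and all $m\ge3n$, there is a finite family of short instances with the same $A$, $b$ and starting basis, such that every randomized $\rho$-local rule with $\rho\le n^{2/3}/30$ makes at least $\kappa mn^{1/3}$ expected pivots on one of them. This holds even if the rule knows the matrix.*

*Proof.* Take the vectors of Theorem 5.2 and put $\delta=p^{2/3}/10$. Each phase has $K$ rounds, with targets

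$$\sigma_kh_k^T\left(z-\tfrac12\mathbf 1\right)\ge\delta-2,\qquad k=1,\dots,K.$$

The signs $\sigma_k\in\{-1,1\}$ are independent and uniform, and are drawn afresh in each phase. The condition $|\theta|\le p$ holds for large $p$.

Every choice of signs has a safe point. Indeed, let $\beta$ range over the nonnegative vectors with sum one, all of which satisfy $\|\beta\|_2\ge1/\sqrt K$. The minimax theorem and (5.1) give

$$\max_{z\in[1/10,\,9/10]^p}\ \min_k\ \sigma_kh_k^T\left(z-\tfrac12\mathbf 1\right)
=\min_\beta\ \frac25\Big\|\sum_k\beta_k\sigma_kh_k\Big\|_1
\ \ge\ \frac p{100\sqrt K}\ \ge\ \delta.$$

Make the remaining choices of Section 4 by a fixed convention. The list preceding a round then depends only on the earlier signs.

We next arrange that $A$ does not depend on the signs. Suppose that round $k$ of some phase supplies the $j$th cut. Reserve two positions for it, with columns $(h_k,M^j)$ and $(-h_k,M^j)$. One receives the right-hand side of the cut, and the other receives the dummy right-hand side. The rounds of a phase use $2K\le n$ positions. The columns of the sides do not depend on the signs either. A position whose cut has not yet been appended keeps its column and has the dummy right-hand side. Thus all the instances, including the intermediate ones, have the same matrix.

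Fix a deterministic rule and condition on the signs preceding a round. This fixes the corner $\xi$. With probability at least $1/2$, we have $\sigma_kh_k^T(\xi-\frac12\mathbf 1)\le0$. In that case, by (4.5), the gain is at least

$$\delta-2-K-\rho\ \ge\ n^{2/3}/20$$

for large $n$. Otherwise the gain is nonnegative. By (4.4), the expected number of pivots is at least

$$\frac m{6n}\cdot K\cdot\frac{n^{2/3}}{40}=\Omega(mn^{1/3}).$$

The distribution of instances has finite support and does not depend on the rule. Averaging also over the choices of a randomized rule, as in [22], shows that one instance has the required property. □

## 6. Networks with one side constraint

Consider a network with $n$ nodes and $m$ arcs, where parallel arcs and loops are allowed. All supplies are zero, and one equation is added to the flow conservation equations:

$$\begin{aligned}
\text{minimize }\ &\sum_e c_ex_e,\\
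\text{subject to }\ &\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=0\quad\text{for every node }i,\\
&\sum_e f_ex_e=1,\qquad x\ge0.
\end{aligned} \tag{6.1}$$

Number the nodes $0,\dots,p$ and drop the equation of node $0$. The dual problem maximizes $t$ subject to

$$\pi_i-\pi_j+f_et\le c_e\quad\text{for every arc }e=(i,j), \tag{6.2}$$

where $\pi_0=0$. The next theorem shows that this single extra equation already forces a superlinear number of pivots.

**Theorem 6.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $n$ be sufficiently large, $m\ge3n$ and $\rho\le\sqrt n$. Every randomized $\rho$-local rule makes at least $\kappa m\sqrt{\log n}$ expected pivots on some short instance of (6.1), even if it knows the network and the side constraint.*

*Proof.* Put $\pi_i=v_1+\dots+v_i$. This is an invertible change of variables, so it preserves the polytope graph and the class of local rules. A constraint takes the form (6.2) whenever its $v$-part is zero or, up to sign, the indicator vector of an interval. This covers the base constraints and the sides of all boxes, and the spare dummy columns can be chosen in the same way. It remains to use only intervals in the rounds.

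Let $\ell$ be the largest power of two not exceeding $p$, and put

$$L=\left\lfloor\tfrac13\log_2\ell\right\rfloor,\qquad \eta=\frac1{10\sqrt L}.$$

Bisect $\{1,\dots,\ell\}$ repeatedly down to depth $L$. A phase has one round for each interval $I$ of depth less than $L$, taken in order of depth. We assign a number $\mu(I)$ to every interval, starting with $1/2$ at depth zero. Call $I$ *live* if $|\mu(I)-\frac12|\le\frac3{10}$.

In the round of $I$, let $I'$ and $I''$ be its halves, and draw an independent uniform sign $\sigma$. If $I$ is live, put

$$\mu(I')=\mu(I)+\sigma\eta,\qquad \mu(I'')=\mu(I)-\sigma\eta.$$

Otherwise both halves receive the value $\mu(I)$. In either case the target is

$$\sigma\sum_{i\in I'}\big(z_i-\mu(I')\big)\ge-2.$$

All values of $\mu$ lie in $[\frac1{10},\frac9{10}]$, so $|\theta|\le p$. For $i\le\ell$, let $z_i^*$ be the value of the depth $L$ interval containing $i$. For $i>\ell$, put $z_i^*=1/2$. The average of $z^*$ over every interval $I$ of the bisection equals $\mu(I)$, so $z^*$ is a safe point. A phase has fewer than $\ell^{1/3}$ rounds. Reserving two positions per round, as in Theorem 5.3, makes the matrix independent of the signs.

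Fix a deterministic rule and condition on the signs preceding the round of $I$. This fixes $\mu(I)$ and $\xi$. If $I$ is live, (4.5) bounds the gain from below by

$$\eta|I'|+\sigma\sum_{i\in I'}\big(\mu(I)-\xi_i\big)-2-\ell^{1/3}-\sqrt n.$$

The term containing $\sigma$ is nonnegative with probability at least $1/2$. Since $|I'|\ge\ell^{2/3}$ and $\ell>p/2$, the gain is then at least $\eta|I'|/2$ for large $n$.

The number $\mu(I)-\frac12$ is a sum of fewer than $L$ martingale differences, each of absolute value at most $\eta$. Its second moment is at most $L\eta^2=1/100$. By Chebyshev's inequality, $I$ is live with probability at least $8/9$.

At each depth the sizes $|I'|$ add up to $\ell/2$. The expected gain of a phase is therefore at least

$$L\cdot\frac89\cdot\frac12\cdot\frac\eta2\cdot\frac\ell2=\frac{\ell\sqrt L}{90}.$$

Multiplying by (4.4) gives $\Omega(m\sqrt{\log n})$. Averaging over the choices of a randomized rule completes the proof. □

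## 7. An upper bound for local rules

Let $\Delta(n,m)$ be the largest diameter of a pointed $n$-dimensional polyhedron with at most $m$ facets. The algorithm of Section 3 can be imitated along edges, at the price of a whole walk for each new constraint. The last theorem makes this precise.

**Theorem 7.1.** *There is a deterministic 1-local rule, not necessarily monotone, that makes at most $(m-n+1)(\Delta(n,m)+1)$ pivots whenever $P$ is a nondegenerate polytope.*

*Proof.* Let $H$ consist of the indices that have been basic so far. The current vertex is also a vertex of $P_H$, with the same edge directions. Plan a shortest path in $P_H$ to an optimal vertex. If the objective is unbounded on $P_H$, plan instead a shortest path to an improving unbounded edge, followed by that edge. A plan has at most $\Delta(n,m)+1$ edges.

Each pivot along the plan either reaches the next planned vertex or brings in an index outside $H$. In the second case, enlarge $H$ and plan again. This happens at most $m-n$ times, and it must happen along an unbounded edge. A completed plan ends at a point of $P$ that is optimal over $P_H\supseteq P$. □

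For $m=O(n)$, a lower bound of larger order than that of Theorem 5.1 would thus require polyhedra of superlinear diameter. A superpolynomial lower bound for all local rules would disprove the polynomial Hirsch conjecture. The quasi-polynomial diameter bound of Kalai and Kleitman [12] excludes an exponential one.

## 8. Conclusions and future work

For algorithms that discover constraints as they move, following edges has a cost that no choice of pivot rule removes. With computation free on both sides, the exterior point algorithm needs at most $m+1$ ratio tests and exchanges. In the worst case, deterministic local rules need $\Omega(n)$ times as many pivots, and randomized local rules need $\Omega(n^{1/3})$ times as many, within the stated limits on look-ahead. This happens although a monotone path of at most $m-n$ edges exists. The explanation proposed in [10] therefore has a rigorous counterpart for general linear programs and, with a smaller gap, for networks with one side constraint.

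Several questions remain. We do not know whether the factor $n^{1/3}$ for randomized rules can be increased. Our coefficients have polynomial length but very different magnitudes, and it would be useful to have similar bounds for well-conditioned problems. The side constraint in Section 6 is what hides the cuts, so the pure MCNFP needs a different idea. Finally, the algorithm of Section 3 solves an auxiliary problem at every iteration. It would be valuable to obtain a linear iteration bound with iterations as cheap as those of DNEPSA.
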